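# Stackelberg Independence or Anything Goes: A Dichotomy for Analytic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear demand, a Stackelberg leader builds half of the competitive quantity whatever it expects about later entry. I show that without linearity, arrival uncertainty can produce any share. Firms are identical, marginal cost is constant, monopoly problems have unique solutions, and demand is analytic, downward sloping, and non-linear near the competitive quantity. For any such demand, some finite common-prior arrival process makes the early entrants' residual demand arbitrarily close, up to scale, to any prescribed continuous demand curve with the same competitive quantity. In particular, the first entrant can be made to build approximately any fraction of that quantity. This holds in every equilibrium and involves no signaling. Private information among late entrants is essential. Without it, demand with small higher-order Taylor coefficients gives nearly the linear pure-strategy outcome, uniformly over arrival processes.

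*JEL*: C72, C73, D43, D82, L13

*Keywords*: sequential games, Stackelberg leadership, stochastic entry, higher-order beliefs, identification

## 1 Introduction

What does the first plant built in a new market reveal about the size of that market? A regulator who sees the plant rarely knows how many rivals will follow, and knows even less about what those rivals will believe. Can the regulator draw any conclusion without this knowledge?

Hinnosaar (2019) shows that the answer is yes when demand is linear. A single first entrant then builds half of the competitive quantity regardless of later arrivals and beliefs about them. He calls this property Stackelberg independence. He also shows that it requires linearity and gives numerical examples in which slight non-linearity moves the leader's choice visibly. This leaves open how much information is lost. One would hope that for a well-behaved demand function, such as a quadratic with little curvature, the leader's share stays near one half.

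In this paper I show that all of the information can be lost. Suppose that firms are identical, marginal cost is constant, and a monopolist's optimal addition to any installed capacity is unique. Take any demand function that is analytic with a negative slope at the competitive quantity and is not linear there. By choosing only the arrival process and the firms' information about it, one can make this function imitate any other continuous demand curve with the same competitive quantity. That is, the expected margin faced by early entrants becomes arbitrarily close to the other curve's margin, up to a scale factor that does not affect their choices (Theorem 1).

It follows that the first entrant can be made to build approximately any fraction of the competitive quantity. Likewise, any given number of early entrants can be made to act approximately as they would under any other such demand curve. An observer who knows the exact shape of demand but not the size of the market learns from the first entrant only that the competitive quantity is larger than what has been built.

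The result does not rest on the usual sources of indeterminacy. Firms share a prior and know demand and costs. Each firm knows everything its predecessors knew, so there is no signaling and there are no off-path beliefs to choose. The conclusion holds in every equilibrium, pure or mixed. To move the first entrant, it is even enough to perturb a deterministic arrival sequence with arbitrarily small probability, although that sequence must be allowed to be long.

The intuition has two parts. First, curvature makes a firm's choice depend slightly on whether it expects a follower. Among simultaneous entrants, higher-order beliefs magnify this dependence until some rare type stays out for a range of installed capacities. This leaves a tiny irregularity in the expected price. Second, sequential moves magnify the irregularity, because each firm responds to the slope of the price schedule created by its followers. A long enough line of firms turns it into a step. Lotteries over steps then approximate any monotone curve.

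I also show that curvature alone is harmless when it is small. If all information about arrivals is public and the higher-order Taylor coefficients of demand are small, all pure-strategy equilibrium quantities are close to those of the linear model. The bound is uniform in the horizon, the number of firms, and the arrival process (Proposition 2). Thus two departures from the standard model that are benign separately are destructive together.

The linear model was studied by Daughety (1990) and Julien, Musy, and Saïdi (2011), among others. Boyer and Moreaux (1986), Robson (1990), Anderson and Engers (1992), and Badev, Pavlov, and Zlatanov (2026) study long deterministic hierarchies. Hinnosaar (2018) solves deterministic sequential games with non-linear payoffs by inverting best responses, under conditions that make first-order analysis valid. I use his recursion as a benchmark, but the argument turns on what happens when those conditions fail. Cumbul (2021) studies private information about demand, which creates signaling.

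Methodologically, the closest work is Weinstein and Yildiz (2007, 2011). The latter paper shows that with many Cournot firms and slight payoff uncertainty, no output below the monopoly output can be robustly ruled out. The first part of my construction borrows their idea of combining the instability of Cournot best responses (Theocharis, 1960) with a chain of types (Rubinstein, 1989). Their conclusion concerns particular types, which under a common prior may be very rare. Indeed, in a fixed finite game a unique correlated equilibrium is robust to rare perturbations (Kajii and Morris, 1997). Here a rare type ends up determining, with probability one, the action of a leader who has no information at all. The operator that transmits this effect is a form of ironing (Myerson, 1981). Related iterations appear in work on chains of intermediaries (Balseiro, Candogan, and Gurkan, 2021).

Section 2 sets up the model and gives an example. Section 3 states the main result and its implications for leaders. Section 4 shows that non-linearity and private information are both needed. Section 5 discusses limitations, and Appendix A contains the proofs.

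## 2 The Model

Identical firms produce a homogeneous good at constant marginal cost $c$. Firm $i$ chooses $x_i\ge 0$ once and earns $x_i[P(X)-c]$, where $X$ is total output. I maintain three assumptions.

- **(A1)** $P$ is continuous and non-increasing on $[0,\infty)$, and $P(\overline X_c)=c$ for some $\overline X_c>0$.
- **(A2)** $P$ is real-analytic in a neighborhood of $\overline X_c$, and $P'(\overline X_c)<0$.
- **(A3)** For each $X\in[0,\overline X_c)$, the function $x\mapsto x[P(X+x)-c]$ has a unique maximizer.

Choose units so that $\overline X_c=1$ and $P'(1)=-1$. I call $y=1-X$ the *remaining market* and $p(y)=P(1-y)-c$ the *margin*. The margin has the sign of $y$, so nobody produces once $y\le 0$.

### 2.1 Arrivals and Residual Demand

An *arrival process* $\Gamma$ has finitely many periods and a common prior over finitely many states. The state determines, for each period $t$, the number $n_t\ge0$ of entrants, a public signal, and a private signal for each entrant.

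Entrants in period $t$ choose simultaneously. Each observes $n_t$, the current public signal, its own private signal, and all arrivals, signals, and quantities of earlier periods. Quantities therefore carry no additional information about the state, and beliefs at every history come from conditioning the prior on the observed arrivals and signals. An *equilibrium* is a profile of measurable, possibly mixed strategies that is optimal at every history. This is a special case of the stochastic arrival model in Hinnosaar (2019).

Let $\mathcal E_\Gamma(y)$ be the set of expected final margins over all equilibria of $\Gamma$ when play starts with remaining market $y$. This is the *residual demand* of firms that move before $\Gamma$ with no information about its state. If such firms leave $y$, each earns its output times an element of $\mathcal E_\Gamma(y)$. Multiplying residual demand by a positive constant does not change their incentives.

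### 2.2 Example

Write $\mathbf 1_A$ for the indicator function of $[A,\infty)$. If residual demand is proportional to $y$, a single leader maximizes $(1-y)y$ and builds $1/2$. If it is proportional to $\mathbf 1_A$ with $0<A<1$, the leader builds $1-A$.

Suppose instead that residual demand has two steps, $v\mathbf 1_a+(1-v)\mathbf 1_{a'}$, where $a<a'$ and $0<v<1$. A firm with remaining market $y>a'$ either stops at $a'$ and earns $y-a'$, or expands to $a$ and earns $v(y-a)$. The residual demand of its predecessor is therefore

$$v\mathbf 1_a+(1-v)\mathbf 1_{a''},\qquad a''-a=\frac{a'-a}{1-v}.\tag{1}$$

Each additional firm moves the upper step to the right. With small $v$ and many firms, we obtain almost a single step at any location above $a'$. Two steps close to the competitive quantity are thus enough to control the leader. The difficulty is to obtain steps from smooth demand.

## 3 Anything Goes

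Throughout this section, (A1)–(A3) hold and **$P$ is not linear on any neighborhood of $\overline X_c$**.

### 3.1 Residual Demand

**Theorem 1 (Any Residual Demand).** *Let $q:[0,1]\to[0,\infty)$ be continuous and non-decreasing with $q(0)=0$, and let $\varepsilon>0$. There are an arrival process $\Gamma$ and a constant $\lambda>0$ such that for every $y\in[0,1]$ an equilibrium exists and*

$$|\lambda u-q(y)|<\varepsilon\qquad\text{for all }u\in\mathcal E_\Gamma(y).$$

*In each realization of $\Gamma$, only one period has more than one entrant or any private signals. With probability at least $1-\varepsilon$, all private signals take the same default value.*

The proof is in Appendix A. It has three parts.

The first part builds a two-period process in which many firms enter together and one more may follow. Non-linearity makes a type who expects the follower produce slightly more or less than the default type. A type who believes that all its rivals deviate makes a much larger deviation in the opposite direction. Combining such types, I obtain one that expects overbuilding, and stays out, only for intermediate values of the remaining market. Expected margin then coincides with an analytic function near zero, departs from it, and returns to it. This happens arbitrarily close to the competitive quantity, and the departure is no smaller than a fixed power of that distance.

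The second part places single firms in front. The remaining market at which a given margin results must be at least an average of the corresponding values with one more firm. Iterating this inequality shows that first-order behavior in a line of $t$ firms is incompatible with a departure of this kind, unless the departure is roughly as small as $1/t!$. So residual demand must develop a large jump. Additional firms hardly move the jump, because the profit from expanding past it roughly halves with each of them. In the limit only a step remains.

The third part moves steps as in (1) and combines them by public lotteries.

### 3.2 Leaders' Quantities

**Corollary 1 (Any First Quantity).** *For every $x\in(0,\overline X_c)$ and $\varepsilon>0$, there is an arrival process with a single uninformed first entrant such that an equilibrium exists and, in every equilibrium, this entrant's quantity is almost surely within $\varepsilon$ of $x$. The process can be chosen so that one arrival sequence of the form $(1,\dots,1,n)$ has probability at least $1-\varepsilon$.*

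Consider an observer who knows $c$ and knows that demand is $P(X/S)$, but knows neither the market size $S$ nor the arrival process. The observer sees the first quantity $x_1$ with an arbitrarily small measurement error. By Corollary 1, every competitive quantity above $x_1$ is consistent with the observation. No equilibrium refinement changes this.

Observing more early entrants does not reveal the shape of demand either.

**Corollary 2 (Any Stackelberg Model).** *Let $Q$ be any continuous, strictly decreasing inverse demand function with $Q(\overline X_c)=c$. Fix $K\ge1$ and $\varepsilon>0$. Under the true demand $P$, there is an arrival process beginning with $K$ single entrants for which an equilibrium exists and the following holds. In every equilibrium, the first $K$ quantities are almost surely within $\varepsilon$ of a pure subgame-perfect outcome of the deterministic game with $K$ sequential firms and demand $Q$.*

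## 4 Necessary Conditions

### 4.1 Non-Linearity

The following benchmark is due to Hinnosaar (2019, Proposition 1). I state only the part that I need.

**Proposition 1 (Linear Demand).** *If $P$ is linear on $[0,\overline X_c]$, every arrival process has an equilibrium in which each entrant in period $t$ produces $\overline X_c/\prod_{s\le t}(1+n_s)$.*

To verify this, let each entrant produce the fraction $1/(1+n_t)$ of any positive remaining market. A firm that produces $x_i$ and leaves $z\ge 0$ at the end of its period earns $x_iz$ times the conditional expectation of $\prod_{s>t}(1+n_s)^{-1}$. That factor does not affect its choice.

For demand that satisfies (A1)–(A3) and is analytic on all of $[0,\overline X_c]$, we therefore have a dichotomy. Either demand is linear on this interval, and one formula describes an equilibrium of every arrival process, or Theorem 1 applies.

Assumption (A2) cannot simply be dropped. If $p(y)=y^\alpha$ on $[0,1]$ with $\alpha>0$, the same verification works with the fraction $1/(\alpha+n_t)$.

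### 4.2 Private Information

**Proposition 2 (Public Information).** *There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. Suppose that $p(y)=y+\sum_{j\ge2}c_jy^j$ on $[0,1]$, where $\sum_{j\ge2}|c_j|\le\varepsilon\le\varepsilon_0$. Then every arrival process without private signals has a unique pure-strategy equilibrium. In every realization, each entrant $i$ in each period $t$ satisfies*

$$\Big|\,x_i\prod_{s\le t}(1+n_s)-1\Big|\le C\varepsilon.$$

The proof is in Appendix A. The reason is that, to first order, a period with $n$ equally informed entrants multiplies the coefficient $c_j$ of normalized residual demand by $(1+nj)/(1+n)^j\le 3/4$. Public uncertainty only averages these coefficients, so curvature cannot accumulate.

For example, let $p(y)=y+\beta y^2$ on $[-1,1]$ with a tiny $\beta\neq0$. Corollary 1 gives a process in which the first entrant builds about 1% of the competitive quantity, and another in which it builds about 99%. Making all signals public in either process returns its share in the pure-strategy equilibrium to $1/2+O(|\beta|)$.

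## 5 Discussion

The linear model promises inference that needs no assumptions about future entry. Within the analytic class studied here, this promise has no approximate version that covers private information. A bound on curvature is not enough, and neither is a bound on the probability of unexpected arrivals. The observer must also restrict the arrival environment. Proposition 2 provides one sufficient restriction.

Theorem 1 is a statement about what cannot be ruled out. The processes I construct are long, contain one large group of entrants, and leave small margins. I do not claim that they are typical. I also do not characterize the possible outcomes under a fixed bound on the number of firms, or when prices are observed as well as quantities.

Finally, the proof uses analyticity to control residual demand near the competitive quantity through arbitrarily many periods. I leave open which smooth, non-analytic demand functions satisfy the conclusion of Theorem 1.

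## A Proofs

### A.1 Adding a Firm in Front

Let $\mathcal F$ be the set of non-negative, non-decreasing, right-continuous real functions on $[0,\infty)$. Convergence in $\mathcal F$ means local $L^1$ convergence, or equivalently convergence at every positive continuity point of the limit. For $f\in\mathcal F$ define

$$V_f(y)=\max_{0\le z\le y}(y-z)f(z)=\sup_{z\ge0}\,(y-z)f(z).$$

This function is convex and non-decreasing, with $V_f(0)=0$. Let $Mf\in\mathcal F$ be its right derivative. The operator $M$ commutes with changes in the units of price and quantity. If $f$ is positive on $(0,\infty)$, so is $Mf$.

Say that $\Gamma$ *generates $f$ up to $r$* if $\mathcal E_\Gamma(y)\subset[f(y-),f(y)]$ for all $y\in(0,r]$. I omit "up to $r$" when this holds for the whole market. Let $\Gamma^+$ be $\Gamma$ preceded by one uninformed firm.

**Lemma 1.**

*(a) $M$ is continuous and $Mf\le f$. If $V_f(y)>0$, then $Mf(y)=f(z)$ for some maximizer $z$ in $V_f(y)$.*

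*(b) If $\Gamma$ generates $f$ up to $r$, then $\Gamma^+$ generates $Mf$ up to $r$. In any equilibrium of $\Gamma^+$ from $y\in(0,r]$, the market $z$ left by the first firm and the expected margin $u$ after its move almost surely satisfy $(y-z)u=V_f(y)$ and $Mf(y-)\le u\le Mf(y)$.*

*(c) If $\mathcal E_\Gamma$ has an upper semicontinuous selection that is positive for small $y>0$, then so does $\mathcal E_{\Gamma^+}$, with the first firm using a pure strategy.*

**Proof.** (a) Let $f^j\to f$. Evaluating at continuity points gives $\liminf V_{f^j}(y)\ge V_f(y)$. If $z_j\to z$, then $\limsup f^j(z_j)\le f(z)$, which gives the reverse inequality. Pointwise convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. Hence $M$ is continuous.

Next take $y_j\downarrow y$ and corresponding maximizers $z_j\to z\le y$. Each $f(z_j)$ is a subgradient of $V_f$ at $y_j$, so $f(z_j)\to Mf(y)$. Thus $Mf(y)\le f(z)\le f(y)$ and $V_f(y)=(y-z)Mf(y)$. If $V_f(y)>0$, then $z<y$, and maximality forces $Mf(y)=f(z)$.

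(b) By leaving slightly more than $z$, the firm secures a payoff arbitrarily close to $(y-z)f(z)$. No choice gives more than $V_f(y)$, and leaving a negative market gives a loss. So almost surely $(y-z)u=V_f(y)$, with $z\ge0$ and $0\le u\le f(z)$. For all $y'\ge0$,

$$V_f(y')\ge (y'-z)u=V_f(y)+u(y'-y).$$

Hence $u$ lies in the subdifferential $[Mf(y-),Mf(y)]$, and so does its expectation.

(c) Let $g$ be the selection. The value $V(y)=\max_{0\le z\le y}(y-z)g(z)$ is attained, Lipschitz, and positive for $y>0$. Limits of maximizers are maximizers, so the largest maximizer $z(y)$ is upper semicontinuous. Let the firm choose it. The resulting margin $V(y)/(y-z(y))$ is positive and upper semicontinuous. It tends to zero with $y$ because it is at most $p(y)$. ∎

### A.2 Creating an Irregularity

In this subsection and the next, $N\to\infty$ and all constants depend only on $p$.

**Lemma 2.** *Under the assumptions of Section 3, there are constants $s_1\in(0,1)$ and $C_0>0$ with the following property. For all large $N$ there are a two-period process $\Gamma_N$ and positive scales $h=O(N^{-8})$ and $y_*=(N+1)h$ such that:*

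*(a) $\mathcal E_{\Gamma_N}$ has an upper semicontinuous selection on $[0,1]$. There are $2N+1$ entrants in the first period and at most one in the second. With probability tending to one, all private signals are $0$ and there is no second-period entrant.*

*(b) For $0\le s\le N$ the equilibrium from $y=y_*s$ is unique. Its expected margin is $\frac h2\varphi(s)$ for a continuous function $\varphi$.*

*(c) There is a function $b$, holomorphic on $|s|\le N$ and real for real $s$, with $b(s)=s(1+o(1))$ uniformly. It satisfies $\varphi=b$ on $[0,s_1]\cup\{1\}$, and $|\varphi-b|\ge\delta$ on an interval $I\subset[1/3,1]$ of length $\delta=N^{-C_0}$.*

**Proof.**

*Step 1: Best responses.* Write $p(z)=z+\beta z^k+O(z^{k+1})$ with $\beta\ne0$ and $k\ge2$. A monopolist with a small remaining market $r>0$ leaves the $z$ that solves $r=z+p(z)/p'(z)$. Its output is

$$R(r)=\tfrac r2+\gamma r^k+O(r^{k+1}),\qquad \gamma=-(k-1)2^{-k-1}\beta\neq0.$$

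The margin with one follower is therefore

$$p_1(z)=p(z-R(z))=\tfrac12\left[z+(k+1)2^{-k}\beta z^k+O(z^{k+1})\right].$$

The optimal output $R_1(r)$ against $p_1$ then satisfies

$$R_1(r)-R(r)=-\kappa\gamma r^k(1+O(r)),\qquad\kappa=1-(k+1)2^{-k}\in[\tfrac14,1).$$

Below, $p,p_1,R,R_1$ also denote the holomorphic extensions to a fixed disc around zero. For $z<0$ the actual margin with one follower is $p(z)$ rather than $p_1(z)$, since the follower stays out.

*Step 2: The process.* Fix an integer $m\ge4k^2$ with $(-1)^m\gamma>0$. Define $n$, $L$, $\eta$, and $h$ by

$$n=2N+1,\qquad L=2m+4,\qquad \eta=N^{-2L-10},\qquad k|\gamma|N^mh^{k-1}=1.$$

Then $h=O(N^{-4k})$ and $1/h=O(N^m)$.

In the first period $n$ firms enter. Nature draws a level $\ell\in\{0,\dots,L\}$ with probability proportional to $\eta^\ell$. One follower enters in the second period if and only if $\ell=1$. At level $0$ all firms receive signal $0$. At level $\ell\ge1$ one firm receives signal $\ell$, and its $2N$ rivals receive the following signals.

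| Level $\ell$ | Signals of the rivals |
|---|---|
| $1$ | all receive $0$ |
| $2$ | two receive $1$, the rest $0$ |
| $3$ | $N$ receive $1$ and $N$ receive $2$ |
| $4,\dots,m+2$ | all receive $\ell-1$ |
| $m+3$ | one receives $1$, one receives $m+2$, the rest $0$ |
| $m+4,\dots,L-1$ | all receive $\ell-1$ |
| $L$ | $64k$ receive $L-1$, the rest $0$ |

Signals are assigned to firms uniformly at random. Let $\nu_{\ell\tau}$ be the number of firms with signal $\tau$ at level $\ell$. Put $q_1=p_1$ and $q_\ell=p$ for $\ell\ne1$. A firm with signal $\tau$ assigns probability $1-O(N\eta)$ to level $\tau$.

By (A3), the follower's best response is continuous. The first period is thus a game among finitely many firm–signal pairs with action set $[0,1]$ and payoffs that are jointly continuous in actions and $y$. Such a game has a mixed equilibrium (Glicksberg, 1952), and its equilibrium correspondence has a compact graph. The highest equilibrium expected margin is therefore upper semicontinuous, and an equilibrium attaining it can be selected measurably. This proves (a). The compact graph also gives continuity in (b) once uniqueness is shown.

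*Step 3: Uniqueness.* Let $0<y\le Ny_*$, so that $ny=o(1)$. Outputs above $y$ give a loss, so the market $z$ left after the first period lies in $[-ny,y]$.

On this range each firm's profit is strictly concave in its own output. Its second derivative is $-2q'+xq''<0$ wherever the relevant margin function $q$ is smooth. At level $1$, marginal profit jumps down when $z$ falls through zero. All equilibria are therefore pure. Denote outputs by $x_{i\tau}$.

I first show that $z>0$ at level $1$. One-sided marginal profits are $O(Ny)$ at every level. If $z_0$ is the market left at level $0$, optimality for signal $0$ gives

$$x_{i0}=(1+o(1))\max\{z_0,0\}+O(N^2\eta y).$$

Since $y=z_0+\sum_ix_{i0}$, both $z_0$ and each $x_{i0}$ equal $(1+o(1))y/(n+1)$. At level $1$, firm $i$ with signal $1$ thus faces a remaining market $z_0+x_{i0}\ge y/n$. If it produced at least this much, its left marginal profit at that level would be at most $-y/(3n)$. Other levels contribute only $O(N^2\eta y)$, so it would gain by producing less.

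It follows that every equilibrium $x$ satisfies $\langle\Phi(x),x'-x\rangle\le0$ for all $x'\ge0$, where

$$\Phi_{i\tau}(x)=\mathbb E\big[\mathbf 1\{i\text{ has signal }\tau\}\,\big(q_\ell(z)-x_{i\tau}q_\ell'(z)\big)\big]$$

is computed with the analytic functions $q_\ell$. I now use the standard monotonicity argument (Rosen, 1965; Ui, 2016). For a direction $v\ne0$, let $x_i$ and $v_i$ be the components at firm $i$'s realized signal. Whenever all outputs lie in $[0,y]$,

$$\langle D\Phi(x)v,v\rangle=\mathbb E\Big[-q_\ell'(z)\Big(\big(\textstyle\sum_i v_i\big)^2+\sum_i v_i^2\Big)+q_\ell''(z)\big(\sum_i x_iv_i\big)\big(\sum_i v_i\big)\Big]<0,$$

because $q'_\ell\ge1/3$ and $\sum_ix_i^2=o(1)$. So $\langle\Phi(x)-\Phi(x'),x-x'\rangle<0$ for $x\ne x'$. For two equilibria this expression would be non-negative. This proves (b).

*Step 4: The first-order conditions at $\eta=0$.* For a symmetric profile $(x_0,\dots,x_L)$, let $z_\ell=y-\sum_\tau\nu_{\ell\tau}x_\tau$. The first-order condition for signal $\tau$ is

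$$G_\tau(x):=\sum_{\ell\ge\tau}\eta^{\ell-\tau}\frac{\nu_{\ell\tau}}{\nu_{\tau\tau}}\big[q_\ell(z_\ell)-x_\tau q_\ell'(z_\ell)\big]=0.\tag{2}$$

Let $y=y_*s$ with complex $|s|\le N$. Define $r$ by $y=r+2NR(r)$. It is holomorphic in $s$, and $r=hs(1+o(1))$. Put $\sigma=(r/h)^{k-1}$.

When $\eta$ is replaced by zero, (2) is triangular. It has the solution $x^0_\tau=R(r)+d_\tau$, where $d_0=0$, $d_1=R_1(r)-R(r)$, and for $\ell\ge2$,

$$d_\ell=R(r-D_\ell)-R(r)=-\tfrac12D_\ell\big(1+O(|r|+|D_\ell|)\big),\qquad D_\ell=\sum_{\tau<\ell}\nu_{\ell\tau}d_\tau.\tag{3}$$

For $\ell=2$, a finer expansion gives $d_2=-2d_1[R'(r)+O(r^k)]$. Hence

$$d_1+d_2=-2k\gamma r^{k-1}d_1(1+o(1)).$$

Applying (3) along the table and using $(-N)^mk\gamma r^{k-1}=\sigma$ yields

$$d_{m+2}=(-N)^m\,\frac{d_1+d_2}{2}\,(1+o(1))=-\sigma d_1(1+o(1)),$$

$$d_{L-1}=(-N)^m\Big(-\frac{d_1+d_{m+2}}2\Big)(1+o(1))=\frac{\kappa}{2k}\,r\sigma\big[1-\sigma+o(1+|\sigma|)\big].$$

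The intermediate $d_\ell$ are given by the same formulas with lower powers of $-N$. Inductively, all $d_\ell$ and $D_\ell$ are $O(|r|(1+|\sigma|)^2)=O(N^{2k-2}|r|)=o(1)$. This justifies each use of (3).

For real $s\in(0,1]$ we obtain, uniformly,

$$|d_\tau|\le \frac r{10}\quad(\tau<L),\qquad r-D_L=r\big[1-32\kappa s^{k-1}(1-s^{k-1})+o(1)\big].\tag{4}$$

Let $s_1=64^{-1/(k-1)}$ and $J=\{s>0:\frac13\le s^{k-1}\le\frac23\}\subset[\frac13,1)$. For large $N$, the bracket in (4) exceeds $1/3$ on $(0,s_1]\cup\{1\}$ and is below $-1/2$ on $J$.

*Step 5: Two analytic branches.* Return to $\eta=N^{-2L-10}$. System I consists of all the equations (2). System II sets $x_L=0$ and drops the equation for $\tau=L$. At $\eta=0$ it is solved by $(x^0_\tau)_{\tau<L}$.

For either system, let $\Lambda$ be the Jacobian at $x^0$ and $\eta=0$. It is triangular, with entries $O(N)$ and diagonal entries of modulus at least $1/2$. Hence $\|\Lambda^{-1}\|=O(N^L)$.

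On the sup-norm ball of radius $N^{-L-4}$ around $x^0$, the second derivatives of $G$ are $O(N^2)$. The terms containing $\eta$, and their first derivatives, are $O(\eta N^2)$. The map $x\mapsto x-\Lambda^{-1}G(x)$ therefore has Lipschitz constant $O(N^{-2})$ on this ball and moves its center by $O(N^{-L-8})$.

Its unique fixed point in the ball is holomorphic in $s$, real for real $s$, and zero at $s=0$. By the Schwarz lemma,

$$\|x-x^0\|\le N^{-L-5}|s|=o(h|s|/N).\tag{5}$$

In particular, each $z_\ell$ differs from its value at $\eta=0$ by $o(|r|)$.

Let $b(s)$ and $\tilde b(s)$ be the values of

$$\frac2h\cdot\frac{\sum_\ell\eta^\ell q_\ell(z_\ell)}{\sum_\ell\eta^\ell}$$

in systems I and II respectively. We have $z_0=\frac12hs(1+o(1))$ and $z_\ell=O(N^{2k-2}h|s|)$. So both functions equal $s(1+o(1))$ uniformly on $|s|\le N$.

For $s\in(0,s_1]\cup\{1\}$, (4) and (5) show that the solution of system I has all outputs in $(0,y)$ and $z_1>0$. By concavity it is the equilibrium, so $\varphi=b$ there.

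For $s\in J$, the solution of system II has $x_\tau\in(0,y)$ for $\tau<L$, $z_1>0$, and $z_L<0$. A firm with signal $L$ knows the level and optimally stays out. So $\varphi=\tilde b$ on $J$.

*Step 6: The branches differ.* Let dots denote derivatives with respect to $y$ at zero, and let $w_\ell=\eta^\ell q_\ell'(0)$. Differentiating (2) gives

$$\sum_\ell w_\ell\nu_{\ell\tau}(\dot z_\ell-\dot x_\tau)=0.$$

This holds for every $\tau$, except that for $\tau=L$ in system II the left side equals $\eta^L\dot z_L$. Sum over $\tau$, using $\sum_\tau\nu_{\ell\tau}=n$ and $\sum_\tau\nu_{\ell\tau}\dot x_\tau=1-\dot z_\ell$:

$$\sum_\ell w_\ell\big[(n+1)\dot z_\ell-1\big]=\begin{cases}0&\text{in system I,}\\ \eta^L\dot z_L&\text{in system II.}\end{cases}$$

In system II, $\dot z_L=(1+o(1))/(N+1)$, by (5) and because $D_L$ vanishes to order at least two at $y=0$. Therefore $g=\tilde b-b$ satisfies

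$$g'(0)=(1+o(1))\,\eta^L/(N+1).$$

For large $N$ we have $|g|\le1$ on $|s|\le2$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|g(s)|\le(\max_J|g|)^{\omega(s)}$, where $\omega$ is the harmonic measure of $J$ in this disc slit along $J$. On the circle $|s|=1/4$, $\omega$ is bounded below by some $\theta>0$ that depends only on $k$. Cauchy's estimate gives

$$|g'(0)|\le4\big(\max_J|g|\big)^\theta.$$

Hence $\max_J|g|\ge2N^{-C_0}$ for a constant $C_0>0$. Cauchy's estimate also gives $|g'|\le1$ on $J$. So $|g|\ge N^{-C_0}$ on a subinterval of $J$ of length $N^{-C_0}$, which proves (c). ∎

### A.3 Turning the Irregularity into a Step

Let $\Gamma_{N,t}$ be $\Gamma_N$ preceded by $t$ uninformed single firms.

**Lemma 3.** *Fix a sufficiently large $N$. For all large $t$, $\Gamma_{N,t}$ generates a function $f_t\in\mathcal F$ that is positive on $(0,\infty)$. As $t\to\infty$, $f_t\to u_N\mathbf 1_{A_N}$, where $u_N>0$ and $0<A_N\le2N^{1/4}y_*$. In particular, $A_N\to0$ as $N\to\infty$.*

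**Proof.** Measure quantities in units of $y_*$ and margins in units of $h/2$. Define

$$f_0(y)=\max_{0\le z\le\min\{y,N\}}\varphi(z),\qquad f_t=M^tf_0.$$

Each $f_t$ is positive on $(0,\infty)$ and vanishes at zero. For $y\le N$ we have $V_{f_0}(y)=\max_{z\le y}(y-z)\varphi(z)$. The subgradient argument in Lemma 1(b) therefore shows that $\Gamma_{N,1}$ generates $f_1$ up to $N$. By that lemma, $\Gamma_{N,t}$ generates $f_t$ up to $N$ for every $t\ge1$.

*Step 1: The first-order benchmark.* Write $|b(s)-s|\le\epsilon|s|$, where $\epsilon=o(1)$. By Rouché's theorem, $b$ has a holomorphic inverse $B_0(u)=\sum_{j\ge1}\beta_ju^j$ on $|u|\le N/2$, with $|B_0(u)-u|\le2\epsilon|u|$. Thus $|\beta_1-1|\le2\epsilon$ and $|\beta_j|\le2\epsilon(2/N)^{j-1}$ for $j\ge2$. Put

$$B_t(u)=\sum_{j\ge1}\beta_j(j+1)^tu^j,\qquad\text{so that}\qquad B_{t+1}=(uB_t)'.$$

This is the recursion of Hinnosaar (2018), with the margin as the variable. Since $j+1\le2^j$, uniformly in $t$,

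$$B_t'(u)=2^t(1+o(1))\qquad\text{for }0\le2^tu\le N/4.\tag{6}$$

So $B_t$ has an inverse $b_t$ on $[0,N/5]$, with $b_0=b$ and $b_t(y)=2^{-t}y(1+o(1))$.

Let $0<y\le N/10$ and $0\le z\le y$. In the variable $u=b_t(z)$, the profit $(y-z)b_t(z)$ has derivative $y-B_{t+1}(u)$, which is strictly decreasing. Its only local maximum is thus at the $z$ with $b_t(z)=b_{t+1}(y)$.

Put $u_*=s_1/2$. I claim that for all $t$,

$$y<N/10\ \text{ and }\ f_t(y)<u_*\quad\Longrightarrow\quad f_t(y)=b_t(y).\tag{7}$$

For $t=0$ this holds because $\varphi=b$ on $[0,s_1]$ and $b(s_1)>u_*$. Suppose it holds for $t$, and let $f_{t+1}(y)<u_*$ with $0<y<N/10$. By Lemma 1(a), $f_{t+1}(y)=f_t(z)$ for a maximizer $z\in(0,y)$. By right-continuity and the induction hypothesis, $f_t=b_t$ near $z$. So $z$ is a local maximum of the benchmark profit, and $f_{t+1}(y)=b_t(z)=b_{t+1}(y)$.

*Step 2: The margin exceeds the benchmark somewhere.* I claim that there are $i\in\{0,1\}$ and $\hat y\in[0,3]$ with

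$$f_i(\hat y)\ge b_i(\hat y)+\delta^3.\tag{8}$$

Suppose this fails for $i=0$. Then $\varphi\le b+\delta^3$ on $[0,3]$, and hence $\varphi\le b-\delta$ on $I$.

Let $z_c$ be the midpoint of $I$. Put $y_c=B_1(b(z_c))$ and $y_r=B_1(b(1))$, so that $y_c<y_r\le3$. At these two points, the benchmark value $V_b(y)=\max_{z\le y}(y-z)b(z)$ is attained at $z_c$ and $1$ respectively. Since $\varphi(1)=b(1)$, we have $V_{f_0}(y_r)\ge V_b(y_r)$.

The function $(y_c-z)b(z)$ has second derivative at most $-1$ on $[0,y_c]$. Also $y_c-z\ge1/4$ on $I$. Therefore

$$(y_c-z)\varphi(z)\le\begin{cases}V_b(y_c)-\delta/4&\text{if }z\in I,\\ V_b(y_c)-\delta^2/8+3\delta^3&\text{if }z\in[0,y_c]\setminus I.\end{cases}$$

So $V_{f_0}(y_c)\le V_b(y_c)-\delta^2/10$. As $V_b'=b_1$, we get $\int_{y_c}^{y_r}(f_1-b_1)\ge\delta^2/10$. This gives (8) with $i=1$.

*Step 3: A large jump appears.* Let $Y_t(u)=\inf\{y:f_t(y)\ge u\}\in[0,\infty]$. If $Y_t(u)$ is finite, then $V_{f_t}(y)\ge(y-Y_t(u))u$ for all $y$. Hence

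$$\int_0^uY_{t+1}(v)\,dv=\int_0^\infty\big(u-f_{t+1}(y)\big)^+dy=\sup_y\big[uy-V_{f_t}(y)\big]\le uY_t(u).$$

The inequality is trivial if $Y_t(u)$ is infinite.

Let $W$ be a product of $t$ independent uniform variables on $[0,1]$. Iterating the inequality, and using $\mathbb EW^j=(j+1)^{-t}$ for the benchmark, gives

$$Y_i(u)\ge\mathbb E\,Y_{i+t}(uW),\qquad B_i(u)=\mathbb E\,B_{i+t}(uW).\tag{9}$$

Since $-\log W$ is a sum of $t$ standard exponential variables, $\Pr(W\ge e^{-\rho})\le\rho^t/t!$ for $\rho>0$.

Take $t=\lfloor\frac14\log_2N\rfloor$, $T=i+t$, $v=u_*/20$, and $\hat u=b_i(\hat y)+\delta^3\le4$. By (6) and (8),

$$Y_i(\hat u)\le\hat y\le B_i(\hat u)-\delta^3/2.\tag{10}$$

Suppose that $Y_T(u_*)\ge B_T(v)$. By (7), $f_T=b_T$ on $[0,B_T(v))$, so $Y_T=B_T$ on $(0,v)$. Then (9) gives

$$Y_i(\hat u)\ge B_i(\hat u)-B_T(4)\Pr(W\ge v/4)\ge B_i(\hat u)-10N^{1/4}\,\frac{(\log(4/v))^t}{t!}.$$

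Here $v$ is constant and $t$ has order $\log N$. The last term therefore vanishes faster than any power of $N$, whereas $\delta=N^{-C_0}$. This contradicts (10) for large $N$.

From now on $t$ is again an arbitrary index, and $a_t=Y_t(u_*)$. We have shown that

$$a_T<B_T(v)\le N^{1/4}.$$

*Step 4: The jump stays close to where it appeared.* Let $v_t=b_t(a_t)/u_*$, so that $v_T<1/20$. Suppose that $a_t\le2N^{1/4}$ and $v_t\le1/20$.

By (7), a choice $z<a_t$ in $V_{f_t}(y)$ yields at most $yv_tu_*$. The choice $z=a_t$ yields at least $(y-a_t)u_*$. If $y>a_t/(1-v_t)$, every maximizer is therefore at least $a_t$, and Lemma 1(a) gives $f_{t+1}(y)\ge u_*$. Together with (6),

$$a_{t+1}\le\frac{a_t}{1-v_t},\qquad v_{t+1}\le\frac{1+o(1)}{2(1-v_t)}\,v_t\le\frac23v_t.$$

The partial sums of $v_t$ from $T$ onward are at most $3/20$. So the partial products of $(1-v_t)^{-1}$ stay below $2$, and the induction continues forever. Since $Mf\le f$, the sequence $a_t$ is non-decreasing. Thus $a_t\le2N^{1/4}$ for all $t$.

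*Step 5: The limit is a step.* The sequence $f_t$ decreases to some $f\in\mathcal F$ with $f(0)=0$ and $f(2N^{1/4})\ge u_*$. By continuity of $M$, $Mf=f$. So for every $y$ and every maximizer $z$ in $V_f(y)$,

$$\int_0^yf=V_f(y)=(y-z)f(z).$$

Since $f$ is non-negative and non-decreasing, it must vanish on $[0,z)$ and be constant on $[z,y)$. Letting $y\to\infty$ shows that $f=u\mathbf 1_A$ with $u\ge u_*$ and $0<A\le2N^{1/4}$.

*Step 6: The whole market.* It remains to cover $y>N$, where $\Gamma_N$ may have many equilibria. Let $H$ be an upper bound on all margins, and hence on all $f_t$. Choose $e>0$ with $eH<(N-2N^{1/4})u_*$.

Suppose that $\Gamma_{N,t}$ generates $f_t$ up to $r\ge N$. Consider a firm in front with remaining market $y\in(r,r+e]$. Leaving $z\ge r$ yields at most $eH$, both in the game and in the problem defining $V_{f_t}(y)$. Leaving slightly more than $a_t$ yields strictly more in both.

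So only $z<r$ matters, and the proof of Lemma 1(b) applies at $y$. Thus $\Gamma_{N,t+1}$ generates $f_{t+1}$ up to $r+e$. Finitely many repetitions cover the whole market. Returning to the original units completes the proof. ∎

### A.4 Proof of Theorem 1

Fix $N_0$ so large that for $N\ge N_0$, Lemmas 2 and 3 apply and level $0$ has probability at least $1-\varepsilon/2$. Start from the processes $\Gamma_{N,t}$ with $N\ge N_0$ and $t$ large enough for Lemma 3. Consider all processes obtained from them by finitely many operations of two kinds:

1. Add an uninformed firm in front.
2. Choose between two processes by a public lottery, which is revealed only after all preceding firms have moved.

These processes have the structure stated in the theorem. By Lemmas 2(a) and 1(c), each has an equilibrium from every $y$, because lotteries also preserve upper semicontinuous selections. Each generates a function in $\mathcal F$ that is positive on $(0,\infty)$: the first operation applies $M$, and the second takes a convex combination.

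Let $\mathcal C\subset\mathcal F$ be the closure of the set of positive multiples of these functions. It is a closed convex cone, and $M\mathcal C\subset\mathcal C$ by Lemma 1(a).

Fix $A>0$. By Lemma 3, $\mathcal C$ contains $\mathbf 1_a$ and $\mathbf 1_{a'}$ for some $0<a<a'<A$. Define $v_t\in(0,1)$ by $(1-v_t)^t=(a'-a)/(A-a)$. Then $v_t\to0$, and (1) gives

$$M^t\big[v_t\mathbf 1_a+(1-v_t)\mathbf 1_{a'}\big]=v_t\mathbf 1_a+(1-v_t)\mathbf 1_A\longrightarrow\mathbf 1_A.\tag{11}$$

So $\mathbf 1_A\in\mathcal C$ for all $A>0$.

Extend $q$ by a constant beyond $1$. It is a uniform limit of non-negative combinations of such steps, so $q\in\mathcal C$. Hence there are processes $\Gamma^j$ generating functions $f^j$, and constants $\lambda_j>0$, with $\lambda_jf^j\to q$.

These functions are non-negative and monotone, and $q$ is continuous with $q(0)=0$. The convergence is therefore uniform on $[0,1]$, also for left limits. For $y>0$ we have $\mathcal E_{\Gamma^j}(y)\subset[f^j(y-),f^j(y)]$, and $\mathcal E_{\Gamma^j}(0)=\{0\}$. Any large $j$ gives the result. ∎

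### A.5 Proof of Corollary 1

Let $A=1-x$. Choose $N,N'\ge N_0$ such that $a=A_{N'}$ and $a'=A_N$ satisfy $a<a'<A$, and take $v_t$ as in (11). Define $\pi_t$ by

$$\frac{\pi_tu_{N'}}{\pi_tu_{N'}+(1-\pi_t)u_N}=v_t.$$

Then $\pi_t\to0$. Let the first entrant be followed by $t$ single firms and then by a lottery. The lottery selects $\Gamma_{N',T}$ with probability $\pi_t$ and $\Gamma_{N,T}$ otherwise.

Let $t\to\infty$, with $T$ sufficiently large given $t$. By Lemma 3, (11), and continuity of $M$, the function $f$ faced by the first entrant converges to $\mathbf 1_A$ after rescaling. By Lemma 1(b), this entrant almost surely leaves a maximizer of $(1-z)f(z)$.

As in the proof of Lemma 1(a), every limit of such maximizers maximizes $(1-z)\mathbf 1_A(z)$, and so equals $A$. The first quantity thus converges to $x$, uniformly over equilibria. The sequence of $1+t+T$ single firms followed by $2N+1$ firms has probability at least $(1-\pi_t)(1-\varepsilon/2)$, which exceeds $1-\varepsilon$ for large $t$. ∎

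### A.6 Proof of Corollary 2

Let $q(y)=Q(1-y)-c$ and take $\Gamma^j$, $f^j$, and $\lambda_j$ from Section A.4. Place $K$ single firms in front of $\Gamma^j$ and fix any equilibrium. Let $y_i$ and $u_i$ be the remaining market and the conditional expected margin when $i$ of these firms have yet to move. Thus $y_K=1$. Write $V_i^j=V_{M^{i-1}f^j}$.

By Lemma 1(b), almost surely, for $i=1,\dots,K$,

$$(y_i-y_{i-1})u_{i-1}=V_i^j(y_i)>0,\qquad u_{i-1}\le M^if^j(y_i).$$

Since $u_{i-1}\le M^{i-1}f^j(y_{i-1})$ and $V_i^j$ is a maximum, the first relation forces $u_{i-1}=M^{i-1}f^j(y_{i-1})$. The second then gives $u_{i-1}\le u_i$ for $i<K$. But $u_i$ is the conditional expectation of $u_{i-1}$, so they are equal almost surely. Therefore

$$(y_i-y_{i-1})\,f^j(y_0)=V_i^j(y_i),\qquad i=1,\dots,K.$$

Multiply by $\lambda_j$. Both $\lambda_jf^j\to q$ and $\lambda_jV_i^j\to V_{M^{i-1}q}$ uniformly on $[0,1]$. So every limit of such paths satisfies

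$$(y_i-y_{i-1})\,q(y_0)=V_{M^{i-1}q}(y_i),\qquad i=1,\dots,K.$$

A path with this property is a pure subgame-perfect outcome under $Q$. To see this, let firms follow the path and switch after any deviation to a pure continuation equilibrium. One exists by Lemma 1(c), whose proof does not use (A2) or (A3). By Lemma 1(b), a deviation at $y_i$ yields at most $V_{M^{i-1}q}(y_i)$, which is the payoff on the path.

Paths lie in a compact set, so any sufficiently large $j$ gives the result. ∎

### A.7 Proof of Proposition 2

For a real power series $\phi(y)=\sum_{j\ge2}c_jy^j$, let $\|\phi\|=\sum_j|c_j|$. Let $\mathcal K$ be the convex cone of functions $\lambda(y+\phi(y))$ with $\lambda>0$ and $\|\phi\|\le\varepsilon$. All constants below are absolute, and $\varepsilon$ is small.

I show by backward induction that the continuation equilibrium is unique and that the expected margin at the end of each period, given public information, is an element of $\mathcal K$ for $y\in[0,1]$. For $y<0$ it is negative. After the last period the claim holds by assumption.

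Consider a period with $n\ge1$ entrants and remaining market $y\in(0,1]$. After rescaling, their common continuation margin is $f(z)=z+\phi(z)$. Let $g=f/f'$. On the complex disc $|z|\le0.9$, Cauchy's estimates give

$$g(z)=z+\phi(z)-z\phi'(z)+O(\varepsilon^2|z|^3),\qquad g'(z)=1+O(\varepsilon).$$

Since $|\phi(z)|\le\varepsilon z^2$ on $[0,1]$, any best response to a remaining market $r\in(0,1]$ leaves $z\in[0.4r,0.6r]$. It is therefore the unique solution of $r=z+g(z)$ in $[0,0.6]$.

In a pure equilibrium the market left is positive, since otherwise a producing firm would gain by reducing output. So every entrant produces $g(z)$, where $z$ is the unique solution in $[0,0.6]$ of

$$y=z+ng(z).\tag{12}$$

Conversely, this profile is an equilibrium by the description of best responses.

Now allow complex $|y|\le3/2$ and put $w=y/(n+1)$, so that $|w|\le3/4$. Equation (12) reads $z=w-\frac n{n+1}(g(z)-z)$, and the right side is a contraction of the disc $|z|\le0.8$. The solution is holomorphic in $y$ and satisfies

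$$z=w-\tfrac n{n+1}\big[\phi(w)-w\phi'(w)\big]+O(\varepsilon^2|w|^3).$$

Substituting into $f$ gives

$$(n+1)f(z)=y+\sum_{j\ge2}c_j\frac{1+nj}{(1+n)^j}\,y^j+O(\varepsilon^2|y|^3).$$

The sum has norm at most $\frac34\varepsilon$. The remainder is holomorphic on $|y|\le3/2$, so it has norm $O(\varepsilon^2)$. Hence $y\mapsto f(z(y))$ belongs to $\mathcal K$ when $\varepsilon_0$ is small enough. A period without entrants leaves $f$ unchanged, and averaging over arrivals and public signals preserves $\mathcal K$. This completes the induction.

Finally, let $y_t$ be the remaining market after period $t$, with $y_0=1$. In each period with entrants,

$$y_t=\frac{y_{t-1}}{1+n_t}\big(1+O(\varepsilon y_{t-1})\big),\qquad y_t\le0.6\,y_{t-1},\qquad x_i=g(y_t)=y_t(1+O(\varepsilon)).$$

The relative errors in $y_t$ are bounded by a geometric series with sum $O(\varepsilon)$. Therefore $x_i\prod_{s\le t}(1+n_s)=1+O(\varepsilon)$, uniformly over all processes and realizations. ∎
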